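# Rank-Free Generalization Bounds for Asymmetric Randomized Low-Rank Adapters up to the Square Root of the Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric Low-Rank Adaptation (LoRA) fine-tunes a network through updates $BA$ in which one factor is random and frozen. Kratsios, Cheng, Lucchi and Sáez de Ocáriz Borde (2025) bounded its generalization gap by counting trainable parameters. At fixed depth, their bound is $\tilde{\mathcal O}(\sqrt{rW/N})$ for rank $r$, width $W$ and $N$ samples. For the same class, with Gaussian $B$ and an adapter in every layer, we prove the high-probability bound
$$\tilde{\mathcal O}\Big(K\,\frac{1+r/\sqrt W}{\sqrt N}\Big),$$
where $K$ is an explicit function of the norms of the network. The pre-trained weights and the Lipschitz activations are arbitrary. At fixed norms, the width therefore costs nothing, and the rank enters only logarithmically until it reaches $\sqrt W$. A lower bound matches the dependence on $r$, $W$ and $N$ up to logarithms. The effect needs both the randomness and the choice of frozen factor: if $B$ is deterministic, or if $A$ is frozen instead, the gap can be of order $\sqrt{r/N}$.

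## 1 Introduction

Large pre-trained models are commonly adapted to tasks for which little data is available. Even a parameter-efficient method may then train many more parameters than there are examples. A guarantee based on counting those parameters says nothing in this regime.

**Low-Rank Adaptation.** LoRA (Hu et al., 2022) replaces a pre-trained matrix $W_t$ by $W_t+B_tA_t$, where $B_t$ has $r$ columns and $A_t$ has $r$ rows. The factor $A_t$ reads an $r$-dimensional signal from the hidden state, and $B_t$ writes it into the next layer.

**Asymmetry in Low-Rank Adapters.** Zhu et al. (2024) studied freezing one factor at a random value and bounded the expected generalization gap. Kratsios et al. (2025, Theorem 1) obtained a bound for a single draw of Gaussian factors $B_t$, uniformly over the trainable factors. Their rate is $\sqrt{q/N}$, up to depth and logarithmic factors, where $q\asymp rWT$ counts the trainable parameters of a depth-$T$ network. They write this as $\tilde{\mathcal O}(\sqrt{r/N})$, treating the width as a constant. Their lower bound concerns only the sample size.

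**Open Theoretical Questions.** That analysis uses the law of $B_t$ only to control the size of the update. It would apply equally to a deterministic matrix, which suggests a first question.

> **(Q1)** *Does the randomness of the frozen factor itself reduce the generalization gap?*

The earlier bound also increases with the rank from $r=1$ onward, and it treats the two factors alike.

> **(Q2)** *At what rank must the gap begin to grow, and does it matter which factor is frozen?*

**Contributions.**

- For (Q1), Theorem 1 replaces $q$ by the effective dimension $q_\star=L+L^2r^2/W$, where $L=T+1$, at the price of a norm factor $K$. At fixed depth and bounded $K$, the bound improves by a factor of at least $\sqrt W$ at every rank, and by $\sqrt{rW}$ when $r\le\sqrt W$, up to logarithms. The theorem also retains the parameter-counting estimate.
- For (Q2), Theorem 2 shows that the rate $(1+r/\sqrt W)/\sqrt N$ is attained, so the transition occurs at $r\asymp\sqrt W$, up to logarithms. It also shows that the rate fails for deterministic $B$ and for frozen Gaussian $A$.

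**Technical Contributions.** A fixed Lipschitz function is almost radial on a random subspace of low dimension. This is the principle behind Milman's (1971) proof of Dvoretzky's theorem. It suggests that a network sees little of the signal $z$ in $Bz$ beyond its length.

With several adapters this is false, because a later adapter is trained after $B$ is drawn and can recover coordinates of $z$. We prove that the later adapters can do so only for a few directions: in a suitable basis, their sensitivity to rotations beyond the $i$-th direction decays like $i^{-1/2}$. The proof turns an observation of Schechtman (1989) into a martingale argument. A resampling argument then removes the cost of specifying that basis.

## 2 Related Works

**Generalization of LoRA.** The closest work is Kratsios et al. (2025), whose model and notion of gap we adopt. Arunan J (2026) gives excess-risk rates of order $rd/N$ for one $d\times d$ matrix with both factors trained, under realizability and curvature assumptions. Shou and Lei (2026) bound population gradient norms along stochastic gradient descent. These results grow with the matrix dimensions and do not exploit a frozen random factor.

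**Norm-Based Bounds.** The bound of Bartlett, Foster and Telgarsky (2017) allows reference matrices. It involves the sum of the row norms of each update, which is of order $\sqrt W\|A\|_F$ for Gaussian $B$ in our normalization. Maurer's (2016) vector contraction inequality gives the rate $\sqrt{r/N}$ for a single adapter.

Shamir (2026) proves a width-free bound of rate $N^{-1/4}$ for deep networks. It constrains the Frobenius norms of the full weights, not their distance from a pre-trained model. Magen and Shamir (2023) show that a Frobenius ball around a nonzero reference matrix, followed by a general Lipschitz map, admits no size-independent bound. Theorem 1 shows that such a bound returns, up to logarithms and at any fixed depth, when each update is written into a random subspace of dimension at most $\sqrt W$.

## 3 Main Statistical Guarantees

**Setup.** Let $L=T+1\ge2$. For trainable factors $A=(A_1,\dots,A_L)$, define $f_A(x)=x_{L+1}$ by
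$$x_1=x,\qquad x_{t+1}=\sigma_t\big((W_t+B_tA_t)x_t+b_t\big),\quad t=1,\dots,L. \tag{1}$$
Here $W_t\in\mathbb R^{d_{t+1}\times d_t}$ and $b_t\in\mathbb R^{d_{t+1}}$ are fixed, $B_t\in\mathbb R^{d_{t+1}\times r}$, and $A_t\in\mathbb R^{r\times d_t}$. Given i.i.d. data $(X_n,Y_n)_{n\le N}$, the generalization gap is
$$\mathbf G=\sup_{A\text{ admissible}}\Big|\,\mathbb E_{(X,Y)}\,\ell(f_A(X),Y)-\frac1N\sum_{n=1}^N\ell(f_A(X_n),Y_n)\Big|.$$
The supremum covers every training algorithm, including those that inspect $B$. We write $\|\cdot\|$ for Euclidean and operator norms. The letters $C,c$ denote positive absolute constants that may change from line to line.

**Setting 1.** We assume the following.

- The dimensions satisfy $d_2,\dots,d_{L+1}\le W$ and $1\le r\le W$. Inputs lie in a bounded subset of $\mathbb R^{d_1}$.
- Each $\sigma_t:\mathbb R^{d_{t+1}}\to\mathbb R^{d_{t+1}}$ is $\lambda_t$-Lipschitz, with $\lambda_t>0$.
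- The loss takes values in $[0,1]$ and is $1$-Lipschitz in its first argument.
- The entries of $B_1,\dots,B_L$ are i.i.d. $\mathcal N(0,1/W)$ and independent of the data.
- For a fixed $\rho>0$, the tuple $A$ is *admissible* if $\|A_t\|_F\le\rho$ for all $t$.

**Remark 1 (The Earlier Setting Is Included).** Kratsios et al. use a coordinatewise activation, $\sigma_L=\mathrm{id}$, frozen entries of variance $\nu^2$, and trainable entries in $[-M,M]$. Take $W$ to be the larger of their width and output dimension, and move the scalar $\nu\sqrt W$ from $B_t$ to $A_t$. Their class is then contained in ours, with $\rho=M\nu\sqrt{rW\max_{t\le L}d_t}$. This value is also the largest *operator* norm of a rescaled factor in their class, since a constant matrix has rank one.

**Notation.** Fix a failure probability $\delta\in(0,1)$.

| Symbol | Meaning |
|---|---|
| $\beta=3+\sqrt{2\log(16L/\delta)/W}$ | high-probability bound on the norms of the frozen factors |
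| $g_t=\lambda_t(\lVert W_t\rVert+\beta\rho)$ | Lipschitz bound for an adapted layer |
| $\Gamma=\max_{1\le t\le s\le L}\lambda_tg_{t+1}\cdots g_s$ | largest amplification between layers |
| $\alpha=L\beta\Gamma\rho$ | total relative size of the adapters |
| $S_0>0$ | bound on $\lVert x_1\rVert,\dots,\lVert x_L\rVert$ when $A=0$ |
| $K=S_0\,\alpha(1+\alpha)^2$ | norm factor |
| $q=r(d_1+\dots+d_L)$ | number of trainable parameters |
| $q_\star=L+L^2r^2/W$ | effective dimension |
| $\Lambda=\log(3LrN/\delta)$ | logarithmic factor |

For example, if $\lambda_t\le1$, $\|W_t\|\le1$ and $\beta\rho\le1/L$, then $K\le38S_0$ at every depth, width and rank.

### 3.1 Main Upper Bound on the Generalization Gap

**Theorem 1 (Upper Bound).** *In Setting 1, with probability at least $1-\delta$ over the frozen factors and the sample,*
$$\mathbf G\le C\min\left\{K\Lambda^{7/2}\sqrt{\frac{L+L^2r^2/W}{N}},\ \sqrt{\frac{q\log(2+K)}{N}}\right\}+3\sqrt{\frac{\log(8/\delta)}{2N}}.$$

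The first entry of the minimum is the new result. The second is the parameter-counting bound of Kratsios et al. in our notation, because $\log(2+K)$ is at most of order $T$ times a logarithm of the weight sizes and dimensions.

### 3.2 Matching Lower Bound on the Generalization Gap

Consider the ReLU network with all dimensions equal to $W$ and $\sigma_L=\mathrm{id}$. Set $W_t=0$ for all $t$, $b_t=W^{-1/2}\mathbf 1$ for $t<L$, and $b_L=0$. The input is $X=0$.

Let $0<\rho\le1$, and restrict every trainable entry to $[-\rho/\sqrt{rW},\rho/\sqrt{rW}]$. This is an entrywise-bounded class as in Remark 1, and it lies inside our admissible set. Its norm factor is at most $\rho$ times a constant depending on $T$ and $\delta$.

**Theorem 2 (Lower Bounds).** *Let $T\ge1$ and $1\le r\le W$. In each case below, there are a $1$-Lipschitz loss $\ell:\mathbb R^W\times\mathbb R^W\to[0,1]$ and a data distribution, depending neither on $N$ nor on any random factor, for which the stated inequality holds for this class with probability at least $c$.*

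*(a) If the $B_t$ are Gaussian as in Setting 1 and $N\ge r$, then*
$$\mathbf G\ge c\rho\,\frac{1+r/\sqrt W}{\sqrt N}.$$

*(b) If the $B_t$ are given deterministic matrices with orthonormal columns and $N\ge r$, then $\mathbf G\ge c\rho\sqrt{r/N}$.*

*(c) If the $A_t$ are frozen with i.i.d. $\mathcal N(0,1/W)$ entries, the $B_t$ are trained, and $N\ge W$, then $\mathbf G\ge c\rho\sqrt{r/N}$.*

At fixed depth and with norms of order one, the worst-case gap for $N\ge r$ is therefore
$$\tilde\Theta\Big(\frac{1+r/\sqrt W}{\sqrt N}\Big).$$

**Remark 2 (The Norm Factor Is Needed).** The factor $K$ in Theorem 1 cannot be replaced by a power of $\log(2+K)$. Appendix B gives an example with $T=r=1$ and $K$ polynomial in $W$ whose gap is at least of order $\sqrt{W/N}$.

### 3.3 Implications for LoRA End-Users

With a frozen Gaussian $B$ and a fixed Frobenius budget, raising the rank from $1$ to $\sqrt W$ changes the guarantee only by logarithmic and depth factors. If the entrywise budget is fixed instead, then $\rho$ grows like $\sqrt r$. In this range, the bound thus depends on the rank essentially through the norm of the update.

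The two ways of freezing a factor are statistically different. At $r=\sqrt W$, their worst-case gaps differ by a factor of at least $W^{1/4}$, up to logarithms. This compares capacities and does not rank test errors, since the class with the smaller gap may also fit a task less well.

## 4 Explanation via Proof Strategy for the Upper Bound

We regard the signals $z_t=A_tx_t$ as free inputs to the pre-trained network. The adapters then enter only through the equations that these signals must satisfy, and approximate solutions give approximately correct losses (Lemma 1). The aim is to show that no $m$ sample points are shattered at a scale much larger than $K\sqrt{q_\star/m}$.

**Step 1 - Few Directions Are Visible.** Rotate a signal several times, each time in a direction orthogonal to everything used before. The resulting changes in a hidden state are martingale differences with respect to $B$. A matrix of bounded Frobenius norm cannot detect many of them (Lemmas 2 and 3).

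**Step 2 - Covering Signals with Known Principal Axes.** The matrix of signals has bounded nuclear norm, so its $i$-th singular value is $\mathcal O(1/i)$. Suppose its principal axes are the coordinate axes. By Step 1, all but about $\sqrt m$ coordinates can be replaced by their joint length. What remains has a cover of size $e^{m/20}$ (Lemma 4).

**Step 3 - Removing the Cost of the Axes.** We can afford to describe only about $m/r$ principal axes. The others carry so little signal that the corresponding columns of $B$ can be replaced by independent Gaussian columns (Lemma 5).

**Step 4 - From Packing to Generalization.** Steps 2 and 3 leave too few distinguishable loss vectors to shatter $m$ points. Standard entropy estimates finish the proof.

## 5 Conclusion

For LoRA with frozen Gaussian output factors, at fixed depth and norms, the worst-case generalization gap has order $(1+r/\sqrt W)/\sqrt N$ up to logarithms. We do not claim that the powers of the depth or of the logarithm are optimal. As in other spectral bounds, $K$ can be exponential in the depth, and the parameter count may then be the better estimate. The lower bounds use specially constructed losses, so particular losses may allow smaller gaps.

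## Appendix A: Proof of Theorem 1

### A.1 Auxiliary Facts and Definitions

We use the following known results. For those without a separate citation, see Boucheron et al. (2013) and Vershynin (2018).

**(F1) Gaussian concentration.** Let $g$ have i.i.d. $\mathcal N(0,1/W)$ entries and let $\phi$ be $\lambda$-Lipschitz. Then $\mathbb Ee^{s(\phi(g)-\mathbb E\phi(g))}\le e^{s^2\lambda^2/(2W)}$ for all real $s$. Each one-sided deviation therefore exceeds $\lambda\sqrt{2u/W}$ with probability at most $e^{-u}$. A $k\times p$ matrix with such entries has norm at most $(\sqrt k+\sqrt p+\sqrt{2u})/\sqrt W$ with probability at least $1-e^{-u}$.

**(F2) Nets.** A subset of a radius-$R$ ball in a $p$-dimensional normed space contains an $\eta$-net of itself of size at most $(1+2R/\eta)^p$. The norm of a matrix is at most twice the maximum of its bilinear form over $1/4$-nets of the two unit spheres.

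**(F3) Sudakov minoration and contraction.** A bounded set $\mathcal S$ with Gaussian width $\mathbb E\sup_{s\in\mathcal S}\langle g,s\rangle\le\omega$, for standard Gaussian $g$, can be partitioned into at most $e^h$ cells of diameter at most $C\omega/\sqrt h$, for every $h>0$. Taking coordinatewise absolute values does not increase Gaussian width.

**(F4) The Varshamov–Gilbert bound.** The cube $\{\pm1\}^m$ contains at least $e^{m/8}$ points at pairwise Hamming distance at least $m/4$.

**(F5) Entropy and shattering** (Mendelson and Vershynin, 2003, Theorem 1). A set $\mathcal H\subset\mathbb R^N$ *$\epsilon$-shatters* $I\subset[N]$ if there are thresholds $(\tau_n)$ such that every $s\in\{\pm1\}^I$ has an $h\in\mathcal H$ with $s_n(h_n-\tau_n)\ge\epsilon$ on $I$. Let $\mathrm{fat}_\epsilon(\mathcal H)$ be the largest size of such an $I$. If $\mathcal H\subset[-1,1]^N$, its covering numbers in the norm $N^{-1/2}\|\cdot\|$ satisfy
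$$\log\mathcal N(\epsilon,\mathcal H)\le C\,\mathrm{fat}_{c\epsilon}(\mathcal H)\log(2/\epsilon),\qquad 0<\epsilon<1.$$

**(F6) Rademacher bounds.** Let $\hat{\mathrm R}(\mathcal H)=\mathbb E_s\sup_{h\in\mathcal H}N^{-1}\langle s,h\rangle$, with $s$ uniform on $\{\pm1\}^N$. For $\mathcal H\subset[-1,1]^N$ and $0\le\epsilon_0\le1$, Dudley's inequality gives
$$\hat{\mathrm R}(\mathcal H)\le C\epsilon_0+\frac C{\sqrt N}\int_{\epsilon_0}^1\sqrt{\log\mathcal N(\epsilon,\mathcal H)}\,d\epsilon .$$
For a fixed $[0,1]$-valued loss class with restriction $\mathcal H$ to the sample, the gap is at most $2\hat{\mathrm R}(\mathcal H)+3\sqrt{\log(8/\delta)/(2N)}$ with probability at least $1-\delta/2$ (Mohri et al., 2018, Theorem 3.3, applied to $\ell$ and $1-\ell$).

**Conventions.** The sample is fixed until the last paragraph of this appendix. Put
$$S=S_0(1+\alpha),\quad \zeta=\rho S,\quad \gamma=\beta\Gamma(1+\alpha),\quad \kappa=\sqrt{1+Lr^2\Lambda/W},\quad \varepsilon_m=K\Lambda^2\sqrt{q_\star/m}.$$
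We will repeatedly use
$$K=L\gamma\zeta,\qquad L\kappa^2\le\Lambda q_\star,\qquad K\Lambda\kappa/N\le\varepsilon_m\quad(1\le m\le N). \tag{2}$$
For $I\subset[N]$ of size $m\ge1$ and scalars or vectors $(u_n)$, write $\|u_n\|_I=(m^{-1}\sum_{n\in I}\|u_n\|^2)^{1/2}$.

**Free signals.** Let $G=(G_t)$ with $G_t\in\mathbb R^{d_{t+1}\times p}$. For $z=(z_1,\dots,z_L)\in(\mathbb R^p)^L$, define
$$x^G_{n,1}(z)=X_n,\qquad x^G_{n,t+1}(z)=\sigma_t\big(W_tx^G_{n,t}(z)+b_t+G_tz_t\big),\qquad h^G_n(z)=\ell\big(x^G_{n,L+1}(z),Y_n\big).$$
We drop the superscript when $G$ is clear. These maps do not involve $A$. Each is $\Gamma$-Lipschitz in each injected vector $G_tz_t$, and $h_n(0)$ does not depend on $G$.

**Lemma 1 (Stability).** *Suppose $\|G_t\|\le\beta$ for all $t$. Let $a_t:\mathbb R^{d_t}\to\mathbb R^p$ be $\rho$-Lipschitz with $a_t(0)=0$, and define $z^*$ recursively by $z_t^*=a_t(x_{n,t}(z^*))$. Then $\|x_{n,t}(z^*)\|\le S$ and $\|z^*_t\|\le\zeta$ for $t\le L$. Moreover, for every $z$,*
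$$|h_n(z)-h_n(z^*)|\le\beta\Gamma\sum_t\|z_t-a_t(x_{n,t}(z))\|. \tag{3}$$

*Proof.* The errors $e_t=\|x_{n,t}(z)-x_{n,t}(z^*)\|$ satisfy $e_1=0$ and
$$e_{t+1}\le g_te_t+\lambda_t\beta\|z_t-a_t(x_{n,t}(z))\|.$$
Hence every $e_t$ is bounded by the right side of (3). This proves (3). Taking $z=0$ gives $e_t\le\alpha S_0$, and the norm bounds follow. ∎

For admissible $A$, introduce the pseudometric
$$D_n^A(z,z')=|h_n(z)-h_n(z')|+\beta\Gamma\sum_{s=1}^L\big\|A_s\big(x_{n,s}(z)-x_{n,s}(z')\big)\big\|.$$
It measures how well the loss and the adapters can distinguish two signal tuples. If $\|G_t\|\le\beta$ for all $t$, then
$$D_n^A(z,z')\le\gamma\sum_t\|z_t-z_t'\|. \tag{4}$$
In particular, $|h_n(z)-h_n(0)|\le K$ whenever all $\|z_t\|\le\zeta$.

### A.2 Step 1 - Few Directions Are Visible

In this step $G_t$ has $2r$ columns. The additional columns will be used in Steps 2 and 4.

A *move in layer $t$* is a triple $(n,z,\tilde z)$ such that:

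- all components of $z$ and $\tilde z$ have norm at most $2\zeta$;
- $z_s=\tilde z_s$ for $s\ne t$;
- $\|z_t\|=\|\tilde z_t\|$.

Its *endpoints* are $z_t$ and $\tilde z_t$, its *displacement* is $z_t-\tilde z_t$, and its *length* is $\|z_t-\tilde z_t\|$.

A sequence $(n^i,z^i,\tilde z^i)_{i\le j}$ of moves in layer $t$ is *fresh* if every length is at least $\zeta/N$ and every displacement is orthogonal to the endpoints of all earlier moves. The displacements are then mutually orthogonal, so $j\le2r$.

Let $\phi_n$ stand for one of $h_n,x_{n,2},\dots,x_{n,L}$. For a fresh sequence, let $\Delta^\phi$ be the matrix with columns
$$\Delta_i^\phi=\frac{\phi_{n^i}(z^i)-\phi_{n^i}(\tilde z^i)}{\|z_t^i-\tilde z_t^i\|}.$$
Call $G$ *regular* if $\|G_t\|\le\beta$ for all $t$, and $\|\Delta^\phi\|\le C_1\beta\Gamma\kappa$ for every layer, every fresh sequence and every $\phi$. Here $C_1$ is a sufficiently large absolute constant. Regularity is preserved when each $G_t$ is multiplied on the right by an orthogonal matrix.

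**Lemma 2 (Gaussian Factors Are Regular).** *If $G$ has i.i.d. $\mathcal N(0,1/W)$ entries, then it is regular with probability at least $1-\delta/8$.*

*Proof.* By (F1), the bounds $\|G_t\|\le\beta$ all hold except with probability $\delta/16$.

*One sequence.* Fix $t$, $\phi$ and a fresh sequence, and condition on $(G_s)_{s\ne t}$. Write the endpoints of move $i$ as $c_i\pm\tau_iv_i$, with $\|v_i\|=1$ and $\tau_i>0$. Since the endpoints have equal norms, $v_i\perp c_i$, so $G_tv_i$ is independent of $G_tc_i$. This is Schechtman's observation.

Freshness also gives $v_i\perp c_l,v_l$ for $l<i$. Thus $G_tv_i\sim\mathcal N(0,\mathrm{Id}/W)$ is independent of the collection
$$(G_tc_l)_{l\le i},\qquad (G_tv_l)_{l<i},$$
which determines $\Delta^\phi_1,\dots,\Delta^\phi_{i-1}$. Given this collection, and for a unit vector $a$, the quantity $\langle a,\Delta_i^\phi\rangle$ is an odd $\Gamma$-Lipschitz function of $G_tv_i$. Its conditional mean is therefore zero. Applying (F1) successively for $i=j,\dots,1$ gives
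$$\mathbb Ee^{s\langle a,\Delta^\phi b\rangle}\le e^{s^2\Gamma^2/(2W)}$$
for all unit vectors $a,b$. The matrix $\Delta^\phi$ has at most $W$ rows and $2r$ columns, so (F2) yields
$$\mathbb P\big(\|\Delta^\phi\|>2\Gamma\sqrt{2u/W}\big)\le9^{W+2r}e^{-u}. \tag{5}$$

*All sequences.* Fix $t$, $j$ and $n^1,\dots,n^j$. A fresh sequence consists of $2Lj$ vectors in $\mathbb R^{2r}$. Use the maximum of their Euclidean norms as the norm, and put $\eta=\zeta/(8LNr)$. By (F2), the fresh sequences have an $\eta$-net of size at most $(1+32LNr)^{8Lr^2}$ whose members are themselves fresh.

Take $u=C(W+Lr^2\Lambda)$ in (5). A union bound over $t$, $\phi$, $j$, the indices and these nets gives $\|\Delta^\phi\|\le C\Gamma\kappa$ at every net point, except with probability $\delta/16$.

Suppose also that all $\|G_s\|\le\beta$. Passing to a nearest net point changes the numerator of a column by at most $2L\beta\Gamma\eta$ and its denominator by at most $2\eta$. Denominators are at least $\zeta/N$, and columns have norm at most $\beta\Gamma$. Each column therefore changes by at most
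$$4L\beta\Gamma\eta N/\zeta=\beta\Gamma/(2r).$$
The matrix changes by at most $\beta\Gamma$ in norm, which proves the lemma. ∎

**Lemma 3 (Decay of Sensitivity).** *Let $G$ be regular, $A$ admissible, $t\le L$, and let $H\subset\mathbb R^{2r}$ be a subspace of dimension $p$. Then $H$ has an orthonormal basis $\xi_1,\dots,\xi_p$ such that, for every $i\le p$, every move $(n,z,\tilde z)$ in layer $t$ with displacement in $\operatorname{span}(\xi_i,\dots,\xi_p)$ satisfies*
$$D_n^A(z,\tilde z)\le\frac{C\gamma\kappa}{\sqrt i}\,\|z_t-\tilde z_t\|+\frac{\gamma\zeta}N.$$

*Proof.* Define the *slope* of a move to be $D_n^A(z,\tilde z)$ divided by its length. By regularity, the vector of slopes of any fresh sequence has Euclidean norm at most
$$\|\Delta^h\|+\beta\Gamma\sum_{s=2}^L\|A_s\Delta^{x_s}\|_F\le(1+\alpha)C_1\beta\Gamma\kappa=C_1\gamma\kappa. \tag{6}$$
Here we used $\|A_s\Delta\|_F\le\|A_s\|_F\|\Delta\|$.

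Build a fresh sequence greedily from moves with displacement in $H$. At step $j$, let $\theta_j$ be the supremum of the slopes of all such moves that extend the sequence. Choose one with slope at least $\theta_j/2$, and stop when no extension exists. The $\theta_j$ are finite by (4). They are nonincreasing because the set of extensions shrinks. Hence (6) gives $\theta_j\le2C_1\gamma\kappa/\sqrt j$.

Project the chosen endpoints onto $H$, apply Gram–Schmidt in order, discarding dependent vectors, and complete to a basis of $H$.

Consider a move as in the statement. If its length is below $\zeta/N$, apply (4). Otherwise put $j=\lfloor(i-1)/2\rfloor$. Its displacement is orthogonal to the endpoints of every chosen move of index at most $j$. The construction therefore cannot have stopped before step $j+1$, and this move was available at that step. Its slope is at most $\theta_{j+1}$, and $j+1\ge i/2$. ∎

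### A.3 Step 2 - Covering Signals with Known Principal Axes

Let $\Theta=\operatorname{diag}(1,1/2,\dots,1/r)$ and $|I|=m$. An array $Z=(z_{n,t})_{n\in I,\,t\le L}$ of vectors in $\mathbb R^r$ is *ordered* if
$$\|z_{n,t}\|\le\zeta\ \text{ for all }n,t,\qquad \frac1m\sum_{n\in I}z_{n,t}z_{n,t}^\top\preceq\zeta^2\Theta^2\ \text{ for all }t.$$
Write $z_n=(z_{n,t})_{t\le L}$. For $v\in\mathbb R^I$ and $F=(F_t)$ with $F_t\in\mathbb R^{d_{t+1}\times r}$, define
$$\Psi_{I,v}(F)=\inf_{A,Z}\Big\{\|v_n-h_n^F(z_n)\|_I+\beta\Gamma\sum_t\|z_{n,t}-A_tx^F_{n,t}(z_n)\|_I\Big\}. \tag{7}$$
The infimum is over admissible $A$ and ordered $Z$. Thus $\Psi_{I,v}(F)$ is small when $v$ is almost realized by a network with frozen factors $F$ and ordered signals.

**Lemma 4 (A Small Cover).** *Let $G$ be regular, and let $F_t$ consist of the first $r$ columns of $G_t$. For each $I$ of size $m$, there is $\mathcal V\subset\mathbb R^I$ with $|\mathcal V|\le e^{m/20}$ such that, for every $v\in\mathbb R^I$,*
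$$\min_{v'\in\mathcal V}\|v_n-v'_n\|_I\le\Psi_{I,v}(F)+C\varepsilon_m.$$

*Proof.* If $m<60L\Lambda$, then $K\le C\varepsilon_m$, and the single point $(h_n(0))_{n\in I}$ suffices. Otherwise set
$$k=\min\big\{r,\lfloor\sqrt{m/(60L\Lambda)}\rfloor\big\}\ge1.$$
Identify $\mathbb R^k\subset\mathbb R^r\subset\mathbb R^{2r}$ with spans of initial coordinates. All states and losses below are computed with $G$.

Fix $v$, an admissible $A$ and an ordered $Z$, and let $\psi$ be the value in braces in (7). We will construct a point within $\psi+C\varepsilon_m$ of $v$. It will belong to a list of at most $e^{m/20}$ points that does not depend on $(v,A,Z)$.

**(i) Replacing the trailing coordinates by their length.** Let $P_\infty$ be the projection of $\mathbb R^r$ onto coordinates $k+1,\dots,r$. For a standard basis vector $\omega_t\in\{e_{r+1},\dots,e_{2r}\}$, put
$$\pi_t(w)=w-P_\infty w+\|P_\infty w\|\,\omega_t.$$
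This map is $1$-Lipschitz and preserves norms. We claim that the $\omega_t$ can be chosen so that $z'_{n,t}=\pi_t(z_{n,t})$ satisfies
$$\|D_n^A(z_n,z'_n)\|_I\le C\varepsilon_m. \tag{8}$$
This is trivial if $k=r$. Assume $k<r$, and change the layers one at a time.

In layer $t$, apply Lemma 3 to $H=\operatorname{span}(e_{k+1},\dots,e_{2r})$. Let $\Pi_i$ be the projection onto $\operatorname{span}(\xi_l:l<2^i)$, and let $J\le C\Lambda$ be the first index for which this span is $H$. For $u\in H$ and $0\le i<J$, choose a nearest point $u^{[i]}$ to $u$ on the sphere of radius $\|u\|$ in $\operatorname{span}(\xi_l:l\ge2^i)$. Then $u^{[0]}=u$ and $\|u^{[i]}-u\|\le2\|\Pi_iu\|$.

Put $u_n=P_\infty z_{n,t}$ and $w_n=\|u_n\|\omega_t$. Keeping the first $k$ coordinates fixed, follow the path
$$u_n^{[0]},\dots,u_n^{[J-1]},\ w_n^{[J-1]},\dots,w_n^{[0]}.$$
Each step is a move. The step from $u_n^{[i]}$ to $u_n^{[i+1]}$ has displacement in $\operatorname{span}(\xi_l:l\ge2^i)$ and length at most $4\|\Pi_{i+1}u_n\|$. The same holds for $w_n$. The middle step has displacement in $\operatorname{span}(\xi_l:l\ge2^{J-1})$ and length at most $\|\Pi_Ju_n\|+\|\Pi_Jw_n\|$. By Lemma 3, the total cost in $D_n^A$ is at most
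$$C\gamma\kappa\sum_{i=1}^J2^{-i/2}\big(\|\Pi_iu_n\|+\|u_n\|\,\|\Pi_i\omega_t\|\big)+2J\gamma\zeta/N. \tag{9}$$

Since $Z$ is ordered, the second-moment matrix of $(u_n)$ has norm at most $\zeta^2/(k+1)^2$ and rank at most $r$. Hence
$$\|\Pi_iu_n\|_I\le\frac{2^{i/2}\zeta}{k+1},\qquad\|u_n\|_I\le\frac{\sqrt r\,\zeta}{k+1}.$$
The average of $\|\Pi_i\omega_t\|^2$ over the $r$ choices of $\omega_t$ is at most $2^i/r$. Some choice therefore satisfies $\sum_i2^{-i/2}\|\Pi_i\omega_t\|\le J/\sqrt r$. For this choice, (9) has $\|\cdot\|_I$-norm at most $CJ\gamma\zeta\big(\kappa/(k+1)+1/N\big)$. Summing over layers, and using (2) and $k+1>\sqrt{m/(60L\Lambda)}$, proves (8).

Let $\tilde h_n=h_n(z^*)$ be the loss in Lemma 1 for the adapters $a_t=\pi_t\circ A_t$. Apply (3) at $z_n'$. Since $\pi_t$ is $1$-Lipschitz,
$$|h_n(z_n')-\tilde h_n|\le\beta\Gamma\sum_t\Big(\|z_{n,t}-A_tx_{n,t}(z_n)\|+\big\|A_t\big(x_{n,t}(z_n)-x_{n,t}(z_n')\big)\big\|\Big).$$
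Together with (8), this gives
$$\|v_n-\tilde h_n\|_I\le\psi+C\varepsilon_m. \tag{10}$$

**(ii) A pseudometric on signals.** Now apply Lemma 3 in layer $t$ with $H=\mathbb R^k$. Let $Q_t$ be the orthogonal $k\times k$ matrix whose columns are the resulting basis.

For any orthogonal $k\times k$ matrix $Q$, let $P_i$ be the projection of $\mathbb R^r$ onto the columns of $Q$ with index in $[2^i,2^{i+1})$. Here $0\le i<J'$, where $J'=\lfloor\log_2k\rfloor+1\le C\Lambda$. Define
$$\mathsf d_Q(w,w')=\kappa\sum_{i<J'}2^{-i/2}\|P_i(w-w')\|+\sum_{i<J'\text{ or }i=\infty}\big|\,\|P_iw\|-\|P_iw'\|\,\big|.$$

Let $\|w\|,\|w'\|\le\zeta$, and suppose the signals in the other layers have norm at most $\zeta$. We change the signal in layer $t$ from $\pi_t(w)$ to $\pi_t(w')$ one block of $Q_t$ at a time.

In block $i$, join $P_iw$ and $P_iw'$ through the point obtained by shrinking the longer vector to the length of the shorter. By (4), the radial segment costs at most $\gamma\big|\|P_iw\|-\|P_iw'\|\big|$. The other segment is a move, and its length is at most $\|P_i(w-w')\|$ because projection onto a ball is a contraction. Lemma 3 applies to it with index $2^i$. All intermediate signals have norm at most $\sqrt2\zeta$. The coefficient of $\omega_t$ is changed using (4). The total cost in $D_n^A$ is at most
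$$C\gamma\,\mathsf d_{Q_t}(w,w')+J'\gamma\zeta/N.$$

Round $Q_t$ to a point $\bar Q_t$ of a fixed $1/N$-net of the orthogonal group in operator norm, of size at most $(3N)^{k^2}$. Each $P_i$ changes by at most $2/N$. The cost is thus at most
$$C\gamma\,\mathsf d_{\bar Q_t}(w,w')+C\Lambda\gamma\kappa\zeta/N. \tag{11}$$

**(iii) Partitioning one adapter.** Fix $Q$ and vectors $(\bar x_n)_{n\in I}$ of norm at most $S$. On the ball $\{E:\|E\|_F\le\rho\}$ of matrices with $r$ rows, consider the $2J'+1$ maps
$$E\mapsto(2^{-i/2}P_iE\bar x_n)_{n\in I}\quad(i<J'),\qquad E\mapsto(\|P_iE\bar x_n\|)_{n\in I}\quad(i<J'\text{ or }i=\infty).$$
Each image has Gaussian width at most $2\zeta\sqrt m$. For the first kind, with standard Gaussian vectors $\mathbf g_n$, the width is
$$2^{-i/2}\rho\,\mathbb E\Big\|\sum_nP_i\mathbf g_n\bar x_n^\top\Big\|_F\le\zeta\sqrt m.$$
For the second kind, use $\|w\|=\sqrt{\pi/2}\,\mathbb E|\langle\mathbf g,w\rangle|$ and $\mathbb E\|E^\top P_i\mathbf g\|\le\rho$. For all real numbers $(s_n)$, these give
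$$\sum_ns_n\|P_iE\bar x_n\|\le\sqrt{\pi/2}\;\rho\sup_{\|a\|\le1}\sum_ns_n|\langle a,\bar x_n\rangle|.$$
For standard Gaussian $(s_n)$, the last supremum has mean at most $S\sqrt m$ by (F3).

Apply (F3) to each image with $h=m/(60L(2J'+1))$, and take the common refinement. This partitions the ball into at most $e^{m/(60L)}$ cells. If $E,E'$ lie in one cell, then by (2),
$$\|\mathsf d_Q(E\bar x_n,E'\bar x_n)\|_I\le C\kappa\zeta\Lambda^{3/2}\sqrt{L/m}\le\frac{C\varepsilon_m}{L\gamma}. \tag{12}$$
Fix such a partition, and one representative per cell, for each $Q$ and $(\bar x_n)$.

**(iv) Encoding the network.** We proceed layer by layer, as in Bartlett et al. (2017). Suppose $\bar z_{n,1},\dots,\bar z_{n,t-1}$ are defined. They determine the states $\bar x_{n,t}=x_{n,t}(\bar z_n)$. Let $\bar A_t$ represent the cell containing $A_t$ in the partition for $\bar Q_t$ and $(\bar x_{n,t})_n$. Set
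$$\bar z_{n,t}=\pi_t(\bar A_t\bar x_{n,t}),\qquad\hat z_{n,t}=\pi_t(A_t\bar x_{n,t}).$$
The required bound $\|\bar x_{n,t}\|\le S$ follows from Lemma 1, with adapters $\pi_s\circ\bar A_s$ for $s<t$ and zero afterwards.

Summing (11) over layers and using (12) and (2) gives $\|D_n^A(\hat z_n,\bar z_n)\|_I\le C\varepsilon_m$. Also, (3) at $\hat z_n$ with adapters $\pi_t\circ A_t$ gives
$$|\tilde h_n-h_n(\hat z_n)|\le\beta\Gamma\sum_t\big\|A_t\big(x_{n,t}(\bar z_n)-x_{n,t}(\hat z_n)\big)\big\|.$$
Therefore $|\tilde h_n-h_n(\bar z_n)|\le D_n^A(\hat z_n,\bar z_n)$. By (10), the vector $(h_n(\bar z_n))_{n\in I}$ is within $\psi+C\varepsilon_m$ of $v$.

This vector is determined by the $\omega_t$, the $\bar Q_t$ and the $L$ cell indices. The number of possibilities is at most
$$r^L\,(3N)^{Lk^2}\,e^{m/60}\le e^{m/20}.$$
Taking the infimum over $(A,Z)$ finishes the proof. ∎

### A.4 Step 3 - Removing the Cost of the Axes

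The feasible set in (7) does not depend on $F$. Replacing $F$ by $F'$ changes the objective by at most $\Gamma(1+\alpha)\sum_t\|(F_t-F'_t)z_{n,t}\|_I$. The two conditions on ordered arrays therefore imply
$$|\Psi_{I,v}(F)-\Psi_{I,v}(F')|\le\frac K{L\beta}\sum_t\min\big\{\|F_t-F_t'\|,\ \|(F_t-F_t')\Theta\|_F\big\}. \tag{13}$$

Let $\Psi^k_{I,v}(F)$ be the mean of $\Psi_{I,v}$ after columns $k+1,\dots,r$ of every $F_t$ are replaced by independent $\mathcal N(0,\mathrm{Id}/W)$ columns. It depends only on the first $k$ columns, so we may also evaluate it on tuples of matrices having at least $k$ columns. Note that $\Psi^r_{I,v}=\Psi_{I,v}$. Define
$$\mathcal G_I=\prod_{n\in I}\Big(h_n(0)+\tfrac KN\{-N,\dots,N\}\Big),\qquad k_m=\min\Big\{r,\Big\lfloor\frac m{40Lr\Lambda}\Big\rfloor\Big\}.$$
The grid $\mathcal G_I$ does not depend on $B$.

A *$k$-frame* is a tuple $O=(O_t)_{t\le L}$ of $r\times k$ matrices with orthonormal columns. Write $BO=(B_tO_t)_t$. By (F2), the $k$-frames contain a $1/N$-net $\mathcal U_k$, in the norm $\max_t\|\cdot\|$, of size at most $(3N)^{Lrk}$. If all $\|B_t\|\le\beta$, then (13) shows that rounding $O$ to this net changes $\Psi^j_{I,v}(BO)$ by at most $K/N$ for every $j\le k$.

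**Lemma 5 (Resampling).** *With probability at least $1-\delta/4$, we have $\|B_t\|\le\beta$ for all $t$, and*
$$\Psi^{k_m}_{I,v}(BO)\le\Psi_{I,v}(BO)+C\varepsilon_m$$
*for all $m$, all $I$ of size $m$, all $v\in\mathcal G_I$ and all $r$-frames $O$.*

*Proof.* For $0\le k<r$, put $k^+=\min\{2k+1,r\}$. Fix $I$, $v$ and a $k^+$-frame $O$. The entries of $BO$ are i.i.d. $\mathcal N(0,1/W)$.

Condition on the first $k$ columns in each layer. The conditional mean of $\Psi^{k^+}_{I,v}(BO)$ is $\Psi^k_{I,v}(BO)$. By (13) and Cauchy–Schwarz, it is a Lipschitz function of the remaining entries, with constant at most $K/(\sqrt L(k+1))$.

Apply (F1) with $u=C\Lambda(m+Lr(k+1))$. For given $m$ and $k$, there are at most $N^m(3N)^{m+2Lr(k+1)}$ triples $(I,v,O)$ with $O\in\mathcal U_{k^+}$. A union bound over these triples, and over $m$ and $k$, has total failure probability at most $\delta/8$. The norm bounds fail with probability at most $\delta/16$. Outside these events, rounding gives
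$$\big|\Psi^{k^+}_{I,v}(BO)-\Psi^k_{I,v}(BO)\big|\le\frac{CK}{k+1}\sqrt{\frac{\Lambda m}{LW}}+CK\sqrt{\frac{\Lambda r}{(k+1)W}}+\frac{2K}N \tag{14}$$
for all $k$, $I$, $v$ and all $r$-frames $O$.

If $k_m=r$, there is nothing to prove. Otherwise, sum (14) along $k_m,k_m^+,\dots$ until $r$ is reached. There are at most $C\Lambda$ terms, and $k+1$ doubles from each term to the next. Since $k_m+1>m/(40Lr\Lambda)$, the sum is at most
$$CK\Lambda^{3/2}\sqrt{\frac{Lr^2}{mW}}+\frac{CK\Lambda}N\le C\varepsilon_m.\qquad∎$$

### A.5 Step 4 - From Packing to Generalization

*Proof of Theorem 1.* Let $B'$ be an independent copy of $B$, and let $[B,B']$ denote layerwise concatenation of columns. By Lemma 2 and Markov's inequality, with probability at least $1-\delta/4$ over $B$,
$$\mathbb P_{B'}\big([B,B']\text{ is regular}\big)\ge\tfrac12. \tag{15}$$
Fix $B$ satisfying both (15) and the conclusion of Lemma 5. Such $B$ have probability at least $1-\delta/2$. Let $\mathcal H\subset[0,1]^N$ be the set of loss vectors of admissible networks. By Lemma 1 and (4), every $f\in\mathcal H$ satisfies $|f_n-h_n(0)|\le K$ for all $n$.

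**Ordering the signals.** Fix $I$ of size $m$ and $f\in\mathcal H$, realized by $A$ with states $x_{n,t}$. The signal matrix $m^{-1/2}(A_tx_{n,t})_{n\in I}$ is a product of two matrices with Frobenius norms at most $\rho$ and $S$. Its nuclear norm is therefore at most $\zeta$, and its $i$-th singular value is at most $\zeta/i$.

Let $O_t$ be an orthogonal matrix of its left singular vectors, in decreasing order of singular values. The signals $O_t^\top A_tx_{n,t}$ are ordered. They are produced exactly by the admissible adapters $O_t^\top A_t$ with frozen factors $BO$. If $v\in\mathcal G_I$ is nearest to $f|_I$, it follows that $\Psi_{I,v}(BO)\le K/N$.

Apply Lemma 5 and round the first $k_m$ columns of $O$. This gives $U\in\mathcal U_{k_m}$ with
$$\mathbb E_{B'}\,\Psi_{I,v}(F^U)\le C_2\varepsilon_m, \tag{16}$$
where $C_2$ is absolute and $F_t^U$ consists of $B_tU_t$ followed by the first $r-k_m$ columns of $B'_t$. Both $v$ and $U$ depend on $f$, but neither depends on $B'$.

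**Packing.** Let $\mathcal P\subset\mathcal H$ be finite and nonempty. By (15), (16) and Markov's inequality, for each $f\in\mathcal P$ the event
$$[B,B']\text{ is regular}\quad\text{and}\quad\Psi_{I,v}(F^U)\le4C_2\varepsilon_m$$
has probability at least $1/4$. Some realization of $B'$ therefore satisfies it for at least a quarter of $\mathcal P$. Fix this realization.

For each $U$, the matrix $F_t^U$ consists of the first $r$ columns of $[B_t,B_t']R_t$ for some orthogonal $R_t$. So Lemma 4 applies to $F^U$. Since $|\mathcal U_{k_m}|\le e^{m/40}$, a quarter of $\mathcal P$ lies within $C\varepsilon_m$, in $\|\cdot\|_I$, of a set of at most $e^{3m/40}$ points. Consequently, there is an absolute $C_3$ such that
$$|\mathcal P|\le4e^{3m/40}\quad\text{whenever }\mathcal P\text{ is }C_3\varepsilon_m\text{-separated in }\|\cdot\|_I. \tag{17}$$

**Shattering.** Suppose $\mathcal H$ $\epsilon$-shatters $I$. By (F4), it contains $e^{m/8}$ vectors that are $\epsilon$-separated in $\|\cdot\|_I$. For $m\ge28$ we have $e^{m/8}>4e^{3m/40}$, so (17) forces $\epsilon\le C_3\varepsilon_m$. For $m<28$ we have $\epsilon\le K\le C\varepsilon_m$ directly. Hence
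$$\mathrm{fat}_\epsilon(\mathcal H)\le CK^2\Lambda^4q_\star/\epsilon^2\qquad\text{for all }\epsilon>0.$$

Translate $\mathcal H$ by $-(h_n(0))_n$ and divide by $K$. The resulting set lies in $[-1,1]^N$, and translation does not change $\hat{\mathrm R}$. Applying (F5) and (F6) with $\epsilon_0=1/N$ gives
$$\hat{\mathrm R}(\mathcal H)\le\frac{CK}N+CK\Lambda^2\sqrt{\frac{q_\star}N}\int_{1/N}^1\frac{\sqrt{\log(2/\epsilon)}}\epsilon\,d\epsilon\le CK\Lambda^{7/2}\sqrt{\frac{q_\star}N}. \tag{18}$$

**The parameter count.** This part follows the approach of Kratsios et al. By (3), the losses of admissible $A$ and $A'$ differ by at most
$$\beta\Gamma S\sum_t\|A_t-A'_t\|_F\le(K/\rho)\max_t\|A_t-A_t'\|_F.$$
By (F2), $\mathcal N(\epsilon,\mathcal H)\le(1+2K/\epsilon)^q$. Then (F6) with $\epsilon_0=0$ gives
$$\hat{\mathrm R}(\mathcal H)\le C\sqrt{q\log(2+K)/N}. \tag{19}$$

**Conclusion.** For every fixed sample, (18) and (19) hold with probability at least $1-\delta/2$ over $B$. For every fixed $B$, the gap bound in (F6) holds with probability at least $1-\delta/2$ over the sample. Since the sample and $B$ are independent, Fubini's theorem and a union bound prove the theorem. ∎

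## Appendix B: Proof of Optimality

*Proof of Theorem 2.*

**Step 1 - Fluctuation of Label Frequencies.** Let $Y$ be uniform on $m\ge2$ labels $y_1,\dots,y_m$ at pairwise distance at least $1$. Let $\hat p_i$ be their empirical frequencies, and put $V=\sum_i|\hat p_i-1/m|$.

Suppose $N\ge m/2$. The centered binomial variable $N(\hat p_i-1/m)$ has variance $\tau^2=(N/m)(1-1/m)\ge1/4$. Its fourth moment is at most $\tau^2+3\tau^4\le7\tau^4$. By Hölder's inequality, its mean absolute value is at least $\tau/\sqrt7$. Thus $\mathbb EV\ge m\tau/(\sqrt7N)$, while $\mathbb EV^2\le(m\tau/N)^2$. The Paley–Zygmund inequality gives
$$\mathbb P\big(V\ge c\sqrt{m/N}\big)\ge1/28. \tag{20}$$

Taking $m=2$ and a loss equal to $0$ on one label and $1$ on the other gives $\mathbf G=V/2$. This proves all three claims when $r$ is below any fixed absolute constant, and it proves (a) when $r\le\sqrt W$. We may therefore assume that $r$ is large. For (a), it remains to obtain the lower bound $c\rho r/\sqrt{WN}$.

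**Step 2 - The Loss.** We assign one output direction to each labeling, a device used by Feldman (2016) and by Magen and Shamir (2023). Let $(v_s)_{s\in\{\pm1\}^m}$ be unit vectors in $\mathbb R^W$ with pairwise inner products at most $1/2$. For $0<\mu\le1/2$, define
$$\varphi_i(u)=\tfrac12\Big(\max_{s:s_i=1}\langle v_s,u\rangle-\max_{s:s_i=-1}\langle v_s,u\rangle\Big),\qquad\ell(u,y_i)=\tfrac12+\operatorname{clip}_{[-\mu,\mu]}\varphi_i(u).$$
Each $\varphi_i$ is $1$-Lipschitz, and the labels are at distance at least $1$. So $\ell$ is jointly $1$-Lipschitz on its domain. McShane's extension, followed by clipping, extends it to a $1$-Lipschitz map $\mathbb R^W\times\mathbb R^W\to[0,1]$.

Suppose that for every $s$, the class can output a vector $u_s$ with
$$\langle v_s-v_{s'},u_s\rangle\ge2\mu\qquad\text{for all }s'\ne s. \tag{21}$$
Then $\ell(u_s,y_i)=\frac12+\mu s_i$ for all $i$. Choosing $s_i$ to be the sign of $\hat p_i-1/m$ gives $\mathbf G\ge\mu V$.

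**Step 3 - Realizing the Labelings.** The input to the last layer is always $x=W^{-1/2}\mathbf 1$ if the earlier trainable factors are zero, and the output is then $B_LA_Lx$. When $A_L$ is trained, every $z\in\{\pm\rho/\sqrt r\}^r$ equals $A_Lx$ for the permitted choice $A_L=zx^\top$. By (F4), if $m\le p/8$, then $\{\pm p^{-1/2}\}^p$ contains $2^m$ vectors with pairwise inner products at most $1/2$.

*(a)* Take $m=\lfloor c_1r\rfloor$ for a small absolute $c_1\le1/8$, and choose the $v_s$ in $\{\pm W^{-1/2}\}^W$. Set $u_s=\rho r^{-1/2}B_L\operatorname{sign}(B_L^\top v_s)$. For $s'\ne s$,
$$\langle v_s-v_{s'},u_s\rangle=\frac\rho{\sqrt{rW}}\sum_{l=1}^r\big(|\chi_l|-\chi_l'\operatorname{sign}\chi_l\big),$$
where the $(\chi_l,\chi_l')$ are i.i.d. pairs of standard Gaussians with correlation $\langle v_s,v_{s'}\rangle\le1/2$. Each summand has mean $(1-\langle v_s,v_{s'}\rangle)\sqrt{2/\pi}>0.39$, and its subgaussian norm is bounded by an absolute constant. The sum is therefore at least $r/4$, except with probability $e^{-cr}$.

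There are at most $4^m$ pairs $(s,s')$. For small $c_1$ and large $r$, condition (21) thus holds with probability at least $1/2$, with $\mu=\frac\rho8\sqrt{r/W}$.

*(b)* Take $m=\lfloor r/8\rfloor$. Choose $w_s\in\{\pm r^{-1/2}\}^r$ with pairwise inner products at most $1/2$, and set $v_s=B_Lw_s$. The outputs $u_s=\rho v_s$ satisfy (21) with $\mu=\rho/4$.

*(c)* Take $m=\lfloor W/8\rfloor$ and choose the $v_s$ in $\{\pm W^{-1/2}\}^W$. The vector $a=A_Lx$ has law $\mathcal N(0,\mathrm{Id}_r/W)$. For large $r$, it satisfies $\|a\|_1\ge r/(2\sqrt W)$ with probability at least $1/2$. The permitted factor $B_L=\rho r^{-1/2}v_s\operatorname{sign}(a)^\top$ outputs $u_s=\rho r^{-1/2}\|a\|_1v_s$. On this event, (21) holds with $\mu=\frac\rho8\sqrt{r/W}$.

**Step 4 - Putting It All Together.** In each case, $N\ge m$ and the frozen factors are independent of the sample. By (20), we have $\mathbf G\ge c\mu\sqrt{m/N}$ with probability at least $1/56$. This is of order $\rho r/\sqrt{WN}$ in case (a), and of order $\rho\sqrt{r/N}$ in cases (b) and (c). ∎

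*Proof of Remark 2.* Take $T=r=1$ and all dimensions equal to $W\ge2$, with a ReLU hidden layer and $\sigma_2=\mathrm{id}$. Let $W_1=\mathrm{Id}$, and let all other pre-trained parameters vanish. Let $X$ be uniform on the standard basis, let $\ell(u,y)=\min\{1,\|u\|\}$, and let $\rho=2\sqrt W$. For fixed $\delta$, the factor $K$ is polynomial in $W$.

With probability at least $c$, we have $\|B_2\|\ge1/2$. On this event, the choices $A_1=0$ and $A_2\in\{0,2\}^{1\times W}$ realize every loss pattern in $\{0,1\}^W$. Applying (20) to the frequencies of the $W$ inputs gives $\mathbf G\ge c\sqrt{W/N}$ with probability at least $c$, for $N\ge W$. ∎
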